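# How Much Excitation Replaces Exploration in Bandit Problems with Arbitrary Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a multi-armed bandit problem in which a covariate is revealed before each pull, and performance is the expected number of pulls of an inferior arm. The covariates may form any exogenous process. The mean rewards may belong to any compact class, parametric or not, in which the best arm leads by a fixed margin. We show that the best achievable performance is, up to constants depending only on the class, the expected *logarithm* of the number of errors of an observer who learns passively from the rewards of the oracle rule. One simple policy attains this order for every covariate process and every horizon. This yields a necessary and sufficient condition for a bounded inferior sampling rate. Persistent excitation is not enough: in the basic two-configuration example, the critical amount of information that the oracle must supply by time $t$ is $\ln t+\sqrt{2\ln t\,\ln\ln t}$.

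**Keywords:** Multi-armed bandit, side information, inferior sampling rate, persistent excitation, individual sequences.

## I. Introduction

In the bandit problem of Robbins (1952), a decision maker samples repeatedly from one of several populations with unknown means. Lai and Robbins (1985) proved that a policy which behaves well for all parameter values must make at least of order $\ln n$ inferior pulls in $n$ rounds. If a covariate is shown before each pull, this cost can disappear, because pulling an arm where it is best may reveal how it performs elsewhere [Wang, Kulkarni and Poor (2005a)].

Goldenshluger and Zeevi (2011) identified the obstacle to such an improvement. They considered a two-armed linear model with i.i.d. covariates, and the *oracle rule* that always pulls the best arm. They showed that order $\ln n$ inferior pulls are unavoidable unless the oracle is *persistently exciting*, meaning that the smallest eigenvalues of its design matrices are unbounded.

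For linear rewards and i.i.d. covariates, converses were proved by Hao, Lattimore and Szepesvári (2020) and Papini et al. (2021). See also Graves and Lai (1997) and Lattimore and Munos (2014) for structured problems, and Wang, Kulkarni and Poor (2005b) for dependent covariates whose values recur evenly. In these settings the oracle's information against a given alternative either does not accumulate or grows linearly. The results therefore do not say how much excitation is needed, or what a smaller amount is worth. These questions arise as soon as covariates drift, die out or come in bursts.

The closest earlier work is that of Gur and Momeni (2022), where independent arms receive free observations on an arbitrary schedule. They bound the minimax regret from above and below using expressions of the form

$$\ln\sum_{t\le n}e^{-\gamma I_t},\tag{1}$$

where $I_t$ measures the free information available at time $t$. The constant $\gamma$ differs in the two bounds. When $I_t$ is of order $\ln t$, which is where boundedness is decided, the bounds can be as far apart as $O(1)$ and $\ln n$.

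This paper determines the optimal order for general reward classes and arbitrary covariate processes. Imagine an observer who sees the oracle's rewards and guesses the best arm in each round by sampling from a posterior distribution. Let $W_n$ be the sum of the observer's error probabilities. Theorems 1 and 2 show that, for every prior,

$$1+\text{optimal expected number of inferior pulls}\ \asymp\ 1+\mathbb E\ln(1+W_n).\tag{2}$$

The constants do not depend on the prior, the covariate process or $n$. The right side involves no optimization over policies. Maximizing it over priors gives the minimax order, and hence an exact criterion for boundedness.

For convex models, including infinite-dimensional ones, Theorem 3 gives bounds in terms of the oracle's design alone. Theorem 4 locates the critical amount of excitation in the example of Goldenshluger and Zeevi, and shows that (1) has the wrong order for every $\gamma$. The upper bounds assume a uniform gap between the best arm and the others, and we do not seek sharp multiplicative constants.

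## II. Formulation and Main Results

### A. Description of the model.

There are $K\ge2$ arms and a covariate space $\mathcal X$. A *configuration* is a function $\theta(x,a)$ giving the mean reward of arm $a$ at covariate $x$. It belongs to a known class $\Theta$. The spaces $\mathcal X$ and $\Theta$ are standard Borel, and $\theta(x,a)$ is jointly measurable.

In round $t$ a policy $\pi$ sees $X_t$ and selects an arm $\pi_t$, using the past and possibly a randomization. It then receives

$$Y_t=\theta(X_t,\pi_t)+\varepsilon_t .$$

The $\varepsilon_t$ are i.i.d. standard normal; any other known variance is handled by scaling.

The sequence $X=(X_1,X_2,\dots)$ has an arbitrary distribution. It may be deterministic, and its distribution may depend on $\theta$. We require only that $(\theta,X)$, the noise and the policy's randomization be mutually independent.

The oracle rule is $\pi^*(\theta,x)=\arg\max_a\theta(x,a)$, with ties broken in a fixed order. Put $\pi_t^*=\pi^*(\theta,X_t)$ and $T_{\inf}(n)=\sum_{t\le n}\mathbf 1\{\pi_t\ne\pi_t^*\}$. For a prior $\mu$ on $\Theta$, write

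$$S_n(\pi,\mu)=\int\mathbb E^\pi_\theta T_{\inf}(n)\,\mu(d\theta),\qquad S_n(\pi,\Theta)=\sup_{\theta\in\Theta}\mathbb E^\pi_\theta T_{\inf}(n),\qquad S_n^*(\Theta)=\inf_\pi S_n(\pi,\Theta).$$

We use two assumptions.

**(A1)** For some $B\ge1$, $|\theta(x,a)|\le B/2$ for all $\theta,x,a$.

**(A2)** $\Theta$ is compact in the supremum norm. For some $\eta\in(0,1]$ and all $\theta,x$, the mean of the best arm exceeds that of every other arm by at least $\eta$.

Under these assumptions the regret lies between $\eta$ and $B$ times the expected number of inferior pulls. Our results therefore also give the order of the regret.

Write $|\theta'-\theta|(x)=\max_a|\theta'(x,a)-\theta(x,a)|$. Adding the gap inequalities for $\theta$ and $\theta'$ shows that

$$\pi^*(\theta',x)\ne\pi^*(\theta,x)\quad\Longrightarrow\quad|\theta'-\theta|(x)\ge\eta.\tag{3}$$

By compactness, $\Theta$ thus has a finite number $M$ of distinct oracle rules.

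Our constants involve a variant of the eluder dimension of Russo and Van Roy (2013). Let $D\ge1$ be the least number such that $m\le D(1+y)$ whenever $y\ge0$, $\theta\in\Theta$ and $(x_l,\theta_l)_{l\le m}$ in $\mathcal X\times\Theta$ satisfy

$$\pi^*(\theta_l,x_l)\ne\pi^*(\theta,x_l),\qquad\sum_{s<l}|\theta_l-\theta|^2(x_s)\le y,\qquad l=1,\dots,m.\tag{4}$$

By (3), each oracle rule occurs at most $1+y/\eta^2$ times among the $\theta_l$. Hence $D\le M/\eta^2$.

### B. The order of the inferior sampling rate.

Let $\theta$ be drawn from $\mu$, and let $\mu_t^0$ be its conditional law given $X_1,\dots,X_t$. With $\varphi$ the standard normal density, the posterior of a policy in round $t$ is

$$\mu_t(d\theta')\propto\mu_t^0(d\theta')\prod_{s<t}\varphi\big(Y_s-\theta'(X_s,\pi_s)\big).\tag{5}$$

**Definition 1: (the passive observer)** Let $\mu_t^*$ be given by (5) with $\pi_s$ replaced by $\pi_s^*$ and $Y_s$ by $\theta(X_s,\pi_s^*)+\varepsilon_s$. Set

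$$W_n=\sum_{t=1}^n\mu_t^*\{\theta':\pi^*(\theta',X_t)\ne\pi_t^*\},\qquad F_n(\mu)=\mathbb E\ln(1+W_n).$$

The observer treats the oracle's arms as a given design, and does not use the fact that they are optimal.

**Theorem 1:** Let (A1) hold. For every covariate process, prior $\mu$, policy $\pi$ and horizon $n$,

$$S_n(\pi,\mu)\ge\frac{F_n(\mu)}{2(1+B)^2}.$$

The matching policy $\hat\pi$ marks certain rounds as *exploration rounds*. Let $N_t$ be their number before round $t$, and put

$$p_t=1-\max_a\mu_t\{\theta':\pi^*(\theta',X_t)=a\},\qquad q_t=\min\{1,(1+N_t)^2p_t\}.$$

With probability $q_t$, round $t$ is an exploration round and a uniformly random arm is pulled. Otherwise the policy pulls an arm attaining the maximum in $p_t$. Randomizing according to the posterior goes back to Thompson (1933).

**Theorem 2:** Let (A1) and (A2) hold. For every covariate process, prior $\mu$ and horizon $n$,

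$$S_n(\hat\pi,\mu)\le C_1F_n(\mu)+C_2,$$

where $C_1=40KB^2D$ and $C_2=CB^3C_1^2\ln(J/\delta)$. Here $\delta=c_0\eta/(B^3C_1^2)$, the constants $C,c_0>0$ are absolute, and $J$ is the size of any partition of $\Theta$ into Borel sets of diameter at most $\delta$.

*Remarks:*

1) Suppose the law of $X$ does not depend on $\theta$. Then $\mu_t^0=\mu$, and $\hat\pi$ uses neither that law nor $n$. Conditioning on $X$ shows that Theorem 1 also applies to policies told the whole covariate sequence in advance. Thus $\hat\pi$ matches these policies up to constants on every sequence. For constant-factor comparisons of this kind without covariates, see Guha and Munagala (2014).

2) Suppose two configurations prescribe different arms everywhere, but the oracle's data under the first cannot distinguish them. With the uniform prior, $W_n=n/2$ under the first. Theorem 1 then gives the $\ln n$ lower bound of Goldenshluger and Zeevi (2011).

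3) In the linear model $\theta(x,a)=\beta_a^Tx$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $\|\beta_a\|\le B/2$,

$$D\le Cd\eta^{-2}\ln(2B/\eta),\qquad\ln J\le Kd\ln(CB/\delta).\tag{6}$$

Both constants are then polynomial in $d,K,B$ and $1/\eta$. Some such dependence is unavoidable. Always $F_n\le\ln(1+n)$, whereas $d$ unrelated two-armed problems with gap $\eta$ require order $d\eta^{-2}\ln n$ inferior pulls.

**Corollary 1:** Let (A1) and (A2) hold, and let the law of $X$ not depend on $\theta$. With $F_n^*=\sup_\mu F_n(\mu)$,

$$\frac{F_n^*}{2(1+B)^2}\le S_n^*(\Theta)\le C_1F_n^*+C_2 .$$

In particular, the minimax inferior sampling rate is bounded if and only if $\sup_nF_n^*<\infty$.

For finite classes there is also a comparison at each configuration.

**Corollary 2:** Let $\Theta$ be finite and satisfy (A1) and (A2), and let $\hat\pi$ use the uniform prior. There is a constant $C_\Theta$ such that for every covariate process, policy $\pi$, configuration $\theta$ and horizon $n$,

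$$\mathbb E_\theta^{\hat\pi}T_{\inf}(n)\le C_\Theta\Big\{1+\mathbb E_\theta^\pi T_{\inf}(n)+\ln\big(1+S_n(\pi,\Theta)\big)\Big\}.$$

### C. Relation to two-point lower bounds.

For an oracle rule $g$, let $\Theta^g$ be the set of configurations having that rule. Call the model *convex* if every $\Theta^g$ is convex. This holds when $\Theta$ consists of all members of a compact convex class that have gap at least $\eta$. Bounded linear models and Hölder balls give examples.

Fix a covariate sequence $x=(x_t)$. For rules $g\ne h$, let $t_1<t_2<\cdots$ be the rounds with $g(x_t)\ne h(x_t)$. The information that $g$ has collected against $h$ before their $k$-th disagreement is

$$I_k(g,h)=\min_{\theta\in\Theta^g,\ \theta'\in\Theta^h}\ \frac12\sum_{s<t_k}\big[\theta(x_s,g(x_s))-\theta'(x_s,g(x_s))\big]^2 .$$

Define the largest *information deficit* by

$$\Delta_n(c)=\max_{g\ne h}\ \max_{k\ge3:\ t_k\le n}\Big(\ln k+c\sqrt{\ln k\,\ln\ln k}-I_k(g,h)\Big)^+,$$

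where an empty maximum is zero.

**Theorem 3:** Let (A1) and (A2) hold. For every covariate sequence,

$$S_n^*(\Theta)\ge\frac{\Delta_n(0)-\ln2}{4(1+B)^2}.$$

If the model is convex, then for each $n$ there is a single policy $\pi$ such that, for every covariate sequence,

$$S_n(\pi,\Theta)\le C_1\Delta_n(4)+C_3,$$

where $C_3$ depends only on $\Theta$.

*Remarks:*

1) To first order, the rate is bounded when the oracle has collected $\ln k$ nats against each competing rule by their $k$-th disagreement. This threshold does not depend on the dimension of the model.

2) In the linear model, if all design matrices of $g$ before round $t_k$ have smallest eigenvalue at least $\lambda$, then $I_k(g,h)\ge\lambda\eta^2$. Hence eigenvalues eventually exceeding $(1+\epsilon)\eta^{-2}\ln t$, for every rule and some $\epsilon>0$, give a bounded rate.

3) The policies in Corollary 1 and Theorem 3 are obtained from the minimax theorem. Unlike $\hat\pi$, they are not explicit and may depend on $n$.

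### D. The critical amount of excitation.

The square-root term in $\Delta_n$ cannot be removed. Consider the pair of configurations used by Goldenshluger and Zeevi (2011), at unit scale:

$$\theta^{(0)}(x,\cdot)=(0,\ x),\qquad\theta^{(1)}(x,\cdot)=(1+x,\ 1).$$

Perturb their covariate values $\pm1$ to $x_t=(-1)^t(1-z_t)$, with $0\le z_t\le1/2$. The two oracle rules disagree in every round. By time $t$, the oracle of $\theta^{(0)}$ has collected information $I_t=\frac12\sum_{s<t}z_s^2$ against $\theta^{(1)}$.

**Theorem 4:** Let $\Theta=\{\theta^{(0)},\theta^{(1)}\}$, and suppose that for some $c\ge0$,

$$I_t=\ln t+c\sqrt{\ln t\,\ln\ln t}+O(1).$$

If $c<\sqrt2$, then $S_n^*(\Theta)=(\ln n)^{1/2-c^2/4+o(1)}$. If $c>\sqrt2$, then $S_n^*(\Theta)$ is bounded.

*Remarks:*

1) For every $c$ one can take $z_t^2\sim2/t$. The smallest eigenvalues of all oracle design matrices are then of order $\ln t$. So persistent excitation holds on both sides of the threshold.

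2) For $0<c<\sqrt2$, expression (1) is bounded when $\gamma\ge1$ and is of order $\ln n$ when $\gamma<1$. Neither is the true order.

3) For random covariates, even stationarity and linearly growing excitation do not suffice. Let $z_t\in\{0,1/2\}$ be stationary and ergodic, and let $\tau$ be the first $t$ with $z_t=1/2$. Under $\theta^{(0)}$ and the uniform prior, $W_n\ge\min(\tau,n)/2$. The rate is therefore unbounded whenever $\mathbb E\ln\tau=\infty$, as happens for suitable renewal processes.

## III. Proofs

Throughout, $C$ denotes an absolute constant that may change from line to line. We use two standard facts.

**(F1)** The supremum $U$ of a nonnegative supermartingale started at $1$ satisfies $\mathbb P(U>u)\le1/u$. If $U_1,\dots,U_m$ all satisfy this tail bound, then $\mathbb E\ln\max\{1,U_1,\dots,U_m\}\le1+\ln m$.

**(F2)** For events $A,A'$ with $\mathbb P(A)>0$ and any filtration $(\mathcal H_t)$, the ratio $\mathbb P(A'|\mathcal H_t)/\mathbb P(A|\mathcal H_t)$ is a nonnegative supermartingale under $\mathbb P(\cdot|A)$.

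### A. The key lemma.

The idea behind (2) is that $N$ exploration rounds should divide the observer's error probabilities by a factor exponential in $N$. The difficulty is that exploring also forfeits the oracle's observation, which may be worth more than the one gained.

We will show that $\hat\pi$ forfeits only about $\ln m$ of the first $m$ valuable observations. This inflates the posterior odds by a power of $m$. The next lemma shows that such a power is harmless, because the same observations make the log-odds fluctuate on the scale $\sqrt m$.

**Lemma 1:** Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ be standard normal and independent of a random element $\omega$. For $j\le J$ and $t\le n$, let $R_j(t)\ge0$ be functions of $(\omega,\varepsilon)$. Let sets $\mathcal T_j\subset\{1,\dots,n\}$ and signs $\varsigma_{j,s}=\pm1$ be functions of $\omega$, and put $m_j(t)=|\mathcal T_j\cap[1,t)|$.

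Suppose that for some $\delta\in(0,1]$ the following holds. Whenever $s\in\mathcal T_j$, $s<t$ and $h>0$, adding $h\varsigma_{j,s}$ to $\varepsilon_s$ multiplies $R_j(t)$ by at least $e^{\delta h}$. Set

$$Z_H=\sum_{j,t}(1+m_j(t))^HR_j(t).$$

Then for $H\ge2$,

$$\mathbb E\ln(1+Z_H)\le2\,\mathbb E\ln(1+Z_0)+CH\ln(HJ/\delta).$$

*Proof of Lemma 1:* Put $G=\mathbb E\ln(1+Z_0)$, which we may assume finite. For $l\ge0$, let $Z_{j,l}$ be the sum of $R_j(t)$ over those $t$ with $2^l\le1+m_j(t)<2^{l+1}$. Let $a_l=(l+1)(H+1)$.

Fix $j$ and $l\ge1$, set $m=2^l-1$, and condition on $\omega$. If $|\mathcal T_j|<m$, then $Z_{j,l}=0$. Otherwise add $m^{-3/4}\varsigma_{j,s}$ to $\varepsilon_s$ for the first $m$ elements $s$ of $\mathcal T_j$. This multiplies $Z_{j,l}$ by at least $\exp(\delta m^{1/4})$. The shift has Euclidean length $m^{-1/4}$, so it changes the law of $\varepsilon$ by at most $m^{-1/4}$ in total variation. Averaging over $\omega$ and using Markov's inequality,

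$$\mathbb P(Z_{j,l}>e^{-a_l})\le m^{-1/4}+\mathbb P\big(\ln(1+Z_0)+a_l>\delta m^{1/4}\big)\le\frac{1+G+a_l}{\delta m^{1/4}} .$$

Let $l^*$ be the largest $l\ge1$ such that $Z_{j,l}>e^{-a_l}$ for some $j$, with $l^*=0$ if there is none. A union bound gives $\mathbb P(l^*\ge l)\le CJ(G+H)\delta^{-1}2^{-l/5}$. Therefore $\mathbb El^*\le C\ln(J(G+H)/\delta)$. Also,

$$Z_H\le\sum_{j,l}2^{(l+1)H}Z_{j,l}\le2^{(l^*+1)H}Z_0+J .$$

It follows that $\mathbb E\ln(1+Z_H)\le G+CH\ln(J(G+H)/\delta)$. To finish, use $CH\ln(G+H)\le G+H+CH\ln(CH)$. ∎

### B. Proof of Theorem 1

We run the policy and the oracle with the same $\theta$, $X$ and $\varepsilon$. Put

$$\ell_t(\theta',a)=u\varepsilon_t-u^2/2,\qquad u=\theta'(X_t,a)-\theta(X_t,a).$$

Up to normalization, the densities of $\mu_t$ and $\mu_t^*$ with respect to $\mu_t^0$ are

$$\exp\sum_{s<t}\ell_s(\theta',\pi_s)\qquad\text{and}\qquad\exp\sum_{s<t}\ell_s(\theta',\pi_s^*).\tag{7}$$

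The sums differ only in rounds with an inferior pull, and $|\ell_s|\le B|\varepsilon_s|+B^2/2$. Taking the normalization into account, $\mu_t^*\le e^{U}\mu_t$ for all $t\le n$, where

$$U=\sum_{s\le n}(4B|\varepsilon_s|+2B^2)\mathbf 1\{\pi_s\ne\pi_s^*\}.$$

Define $W_n^\pi$ like $W_n$, with $\mu_t$ in place of $\mu_t^*$. Then $\ln(1+W_n)\le U+\ln(1+W_n^\pi)$. Since $\varepsilon_s$ is independent of the event $\{\pi_s\ne\pi_s^*\}$,

$$\mathbb E_\theta\ln(1+W_n)\le(4B+2B^2)\,\mathbb E^\pi_\theta T_{\inf}(n)+\ln\big(1+\mathbb E^\pi_\theta W_n^\pi\big).\tag{8}$$

Given the observations available in round $t$, let $v_a$ be the posterior probability that arm $a$ is best. The $t$-th term of $W_n^\pi$ has conditional expectation $1-\sum_av_a^2\le2(1-\max_av_a)$. Any policy errs with conditional probability at least $1-\max_av_a$. Hence

$$\mathbb EW_n^\pi\le2S_n(\pi,\mu).\tag{9}$$

Integrating (8) over $\mu$ and using $\ln(1+w)\le w$ gives $F_n(\mu)\le(4B+2B^2+2)S_n(\pi,\mu)$. ∎

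### C. Proof of Theorem 2

Let $\mathcal E$ be the set of exploration rounds up to time $n$, and let $N=|\mathcal E|$. Let $\mathcal M$ be the set of other rounds up to $n$ with an inferior pull. Then $T_{\inf}(n)\le N+|\mathcal M|$. Put

$$e_t=B+|\varepsilon_t|,\qquad V=\sum_{t\in\mathcal M}e_t,\qquad\kappa=\frac1{5KB^2},\qquad\Lambda=\frac D\kappa=\frac{C_1}8 .$$

*Step 1: Errors outside exploration rounds.* Given the observations available in round $t$, the probability that $t\in\mathcal M$ is $(1-q_t)p_t\le q_t/(1+N_t)^2$. Consequently,

$$\mathbb E|\mathcal M|\le\mathbb E\sum_{t\in\mathcal E}(1+N_t)^{-2}\le2,\qquad\mathbb EV\le4B.\tag{10}$$

It remains to bound $\mathbb EN$.

*Step 2: Notation.* Partition $\Theta$ into cells $\Theta_1,\dots,\Theta_J$ of diameter at most $\delta<\eta$. By (3), the members of a cell share an oracle rule. Fix a cell $i$ with $w_i=\mu(\Theta_i)>0$, and work under $\mathbb P^i=\mathbb P(\cdot\,|\,\theta\in\Theta_i)$.

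Choose $\theta^j\in\Theta_j$ for $j\ne i$, and set $\theta^i=\theta$. For $\theta'\in\Theta_j$,

$$|\ell_t(\theta',a)-\ell_t(\theta^j,a)|\le\delta e_t,\qquad|\ell_t(\theta',a)|\le|\theta'(X_t,a)-\theta(X_t,a)|\,e_t.\tag{11}$$

Define

$$r_j(t)=\frac{\mu_t(\Theta_j)}{\mu_t(\Theta_i)},\qquad r_j^*(t)=\frac{\mu_t^*(\Theta_j)}{\mu_t^*(\Theta_i)},\qquad\Gamma_j(t)=\sum_{s\in\mathcal E,\ s<t}|\theta^j-\theta|^2(X_s).$$

Let $\mathcal A_t=\{j:\pi^*(\theta^j,X_t)\ne\pi_t^*\}$ and $\nu_t=\min_{j\in\mathcal A_t}\Gamma_j(t)$, with $\nu_t=0$ if $\mathcal A_t$ is empty. The definition of the policy gives

$$q_t\le(1+N)^2\sum_{j\in\mathcal A_t}r_j(t).\tag{12}$$

In particular, $\mathcal A_t$ is almost surely nonempty for $t\in\mathcal E$.

The rounds in which the oracle's observation is valuable against cell $j$ are

$$\mathcal T_j=\{t\le n:|\theta^j(X_t,\pi_t^*)-\theta(X_t,\pi_t^*)|\ge3\delta\}.$$

Let $m_j(t)=|\mathcal T_j\cap[1,t)|$ and $n_j(t)=|\mathcal E\cap\mathcal T_j\cap[1,t)|$. Put $\mathcal T_0=\{1,\dots,n\}$, and for $0\le j\le J$ let

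$$Q_j(t)=\sum_{s\in\mathcal T_j,\ s\le t}q_se^{\kappa\nu_s}.$$

*Step 3: Control of the fluctuations.* Under $\mathbb P^i$, each of the following $4J+2$ variables exceeds $u$ with probability at most $1/u$.

(i) For $1\le j\le J$,
$$\sup_t\exp\Big\{\tfrac12\sum_{s\in\mathcal E,\,s<t}\ell_s(\theta^j,\pi_s)+\tfrac\kappa2\Gamma_j(t)\Big\}.$$
Condition on $(\theta,X)$ and put $v=|\theta^j-\theta|(X_s)\le B$. In an exploration round, the conditional mean of $e^{\ell_s/2}$ is at most
$$1-\frac{1-e^{-v^2/8}}K\le1-\frac{v^2}{10KB^2}\le e^{-\kappa v^2/2}.$$
So the process is a supermartingale.

(ii) For $1\le j\le J$, the supremum of the following product. Reveal the covariates, random choices and rewards one at a time. By (F2), each revelation multiplies the odds of $\Theta_j$ against $\Theta_i$ by a factor with conditional mean at most $1$, where $0/0=1$. Multiply these factors together, omitting those due to rewards in exploration rounds. Omission is decided before the reward is seen, so the product is a supermartingale.

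(iii) For $0\le j\le J$,
$$\sup_t\exp\sum_{s\in\mathcal E\cap\mathcal T_j,\,s<t}(|\varepsilon_s|-2).$$
This process is a supermartingale because $\mathbb Ee^{|\varepsilon_s|}\le e^2$.

(iv) For $0\le j\le J$,
$$\sum_{t\in\mathcal E\cap\mathcal T_j}\frac{e^{\kappa\nu_t}}{(1+Q_j(t))^2}.$$
Its expectation equals that of $\sum_t[Q_j(t)-Q_j(t-1)]/(1+Q_j(t))^2$, which is at most $1$.

Let $b$ be the logarithm of the maximum of $1$ and all these variables. By (F1), $\mathbb E^ib\le1+\ln(4J+2)$. Put

$$\Xi=1+b+V+\ln\frac J{\delta w_i}+\delta BN .$$

Since $1+N\le e^{\delta N}/\delta\le e^\Xi$, inequality (12) yields

$$q_te^{\kappa\nu_t}\le e^{2\Xi}\sum_{j\in\mathcal A_t}r_j(t)e^{\kappa\Gamma_j(t)}.\tag{13}$$

From (i) and (iii),

$$\sum_{s\in\mathcal E,\,s<t}\ell_s(\theta^j,\pi_s)\le2b-\kappa\Gamma_j(t),\qquad\sum_{s\in\mathcal E}e_s\le3BN+b,\qquad\sum_{s\in\mathcal E\cap\mathcal T_j,\,s<t}e_s\le3Bn_j(t)+b.\tag{14}$$

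By (iv), every $s\in\mathcal E\cap\mathcal T_j$ with $s\le t$ satisfies $\kappa\nu_s\le b+2\ln(1+Q_j(t))$. Pair each such $X_s$ with a representative attaining the minimum in $\nu_s$. These pairs satisfy (4) with $y=[b+2\ln(1+Q_j(t))]/\kappa$. Hence, for $0\le j\le J$,

$$|\mathcal E\cap\mathcal T_j\cap[1,t]|\le\Lambda\big\{1+b+2\ln(1+Q_j(t))\big\}.\tag{15}$$

*Step 4: Few valuable observations are forfeited.* By (11), the factor omitted in (ii) in round $s$ is at most $\exp\{\ell_s(\theta^j,\pi_s)+2\delta e_s\}$, as long as the odds are positive. The initial odds are at most $1/w_i$. Together with (14), this gives

$$r_j(t)e^{\kappa\Gamma_j(t)}\le e^{C\Xi}\qquad\text{for all }j\text{ and }t\le n.$$

By (13), $q_te^{\kappa\nu_t}\le e^{C\Xi}$, and so $Q_j(t-1)\le m_j(t)e^{C\Xi}$. Now (15) gives

$$n_j(t)\le C\Lambda\Xi+2\Lambda\ln(1+m_j(t)).\tag{16}$$

*Step 5: Comparison with the observer.* The sums in (7) agree outside $\mathcal E\cup\mathcal M$. Applying (11) to the numerator and denominator of $r_j(t)$,

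$$r_j(t)\le r_j^*(t)\exp\sum_{s\in\mathcal E\cup\mathcal M,\ s<t}\big\{\ell_s(\theta^j,\pi_s)-\ell_s(\theta^j,\pi_s^*)+4\delta e_s\big\}.$$

The rounds in $\mathcal M$ contribute at most $6BV$ to the sum. For $s\in\mathcal E$, we have

$$|\ell_s(\theta^j,\pi_s^*)|\le3\delta e_s+Be_s\mathbf 1\{s\in\mathcal T_j\}.$$

Using (14) and then (16), with $H=6B^2\Lambda$,

$$r_j(t)e^{\kappa\Gamma_j(t)}\le r_j^*(t)\exp\{CB\Xi+3B^2n_j(t)\}\le e^{CB^2\Lambda\Xi}(1+m_j(t))^Hr_j^*(t).$$

Define $Z_H$ as in Lemma 1, with $R_j(t)=r_j^*(t)\mathbf 1\{j\in\mathcal A_t\}$. By (13), $Q_0(n)\le e^{CB^2\Lambda\Xi}Z_H$. Then (15) with $j=0$ gives

$$N\le CB^2\Lambda^2\Xi+2\Lambda\ln(1+Z_H).$$

The constant $C$ here does not depend on $\delta$. Choose $c_0$ so small that $CB^3\Lambda^2\delta\le1/2$ and $H\le1/\delta$. The term $\delta BN$ in $\Xi$ can then be moved to the left side:

$$N\le CB^2\Lambda^2\Big\{1+b+V+\ln\frac J{\delta w_i}\Big\}+4\Lambda\ln(1+Z_H).\tag{17}$$

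*Step 6: Application of the key lemma.* Take $\omega=(\theta,X)$. For $s\in\mathcal T_j$, let $\varsigma_{j,s}$ be the sign of $(\theta^j-\theta)(X_s,\pi_s^*)$. Adding $h\varsigma_{j,s}$ to $\varepsilon_s$ increases $\ell_s(\theta',\pi_s^*)$ by at least $2\delta h$ on $\Theta_j$, and by at most $\delta h$ on $\Theta_i$. It therefore multiplies $r_j^*(t)$ by at least $e^{\delta h}$ for $t>s$. Lemma 1 gives

$$\mathbb E^i\ln(1+Z_H)\le2\,\mathbb E^i\ln(1+Z_0)+CH\ln(J/\delta).$$

Next, $Z_0\le W_n\sup_t1/\mu_t^*(\Theta_i)$. Under $\mathbb P^i$, the measure $\mu_t^*$ coincides with the posterior of the policy that always follows the rule of cell $i$. By (F2), $w_i/\mu_t^*(\Theta_i)$ is a supermartingale started at $1$. Thus (F1) gives

$$\mathbb E^i\ln(1+Z_0)\le\mathbb E^i\ln(1+W_n)+1+\ln(1/w_i).$$

Substituting in (17),

$$\mathbb E^iN\le8\Lambda\,\mathbb E^i\ln(1+W_n)+CB^2\Lambda^2\Big\{\mathbb E^iV+\ln\frac J{\delta w_i}\Big\}.\tag{18}$$

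Multiply by $w_i$ and sum over $i$. The theorem follows from (10) and $\sum_iw_i\ln(1/w_i)\le\ln J$. ∎

*Proof of (6):* The bound on $J$ is the usual volume estimate. For $D$, take a sequence satisfying (4), and put

$$\Sigma_l=(1+y)B^{-2}\,\mathrm{Id}+\sum_{s<l}x_sx_s^T.$$

By (3), for some arm the difference $u$ between the coefficient vectors of $\theta_l$ and $\theta$ satisfies $|u^Tx_l|\ge\eta$. It also satisfies $u^T\Sigma_lu\le2(1+y)$. Hence $x_l^T\Sigma_l^{-1}x_l\ge\eta^2/(2+2y)$, and

$$\Big(1+\frac{\eta^2}{2+2y}\Big)^m\le\frac{\det\Sigma_{m+1}}{\det\Sigma_1}\le\Big(1+\frac{mB^2}{d(1+y)}\Big)^d .$$

With $z=m/(d(1+y))$, this gives $z\eta^2/4\le\ln(1+zB^2)$. Therefore $z\le C\eta^{-2}\ln(2B/\eta)$. ∎

### D. Proofs of the corollaries

*Proof of Corollary 1:* The lower bound is immediate from Theorem 1. For the upper bound, let $\Theta'\subset\Theta$ be a finite $\epsilon$-net, with $\epsilon<\eta$. The risk vectors of randomized policies on $\Theta'$ form a bounded convex set. The finite-dimensional minimax theorem and Theorem 2 give $S_n^*(\Theta')\le C_1F_n^*+C_2$.

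Configurations within distance $\epsilon$ have the same oracle rule. Under any policy, the laws of their observations differ by at most $\epsilon\sqrt n$ in total variation, by Pinsker's inequality. Hence $S_n^*(\Theta)\le S_n^*(\Theta')+\epsilon n^{3/2}$. Let $\epsilon\to0$. ∎

*Proof of Corollary 2:* Use single configurations as cells. By (10) and (18),

$$\mathbb E_\theta^{\hat\pi}T_{\inf}(n)\le C_\Theta\{1+\mathbb E_\theta\ln(1+W_n)\}.$$

Now apply (8), noting that $\mathbb E_\theta^\pi W_n^\pi\le2|\Theta|\,S_n(\pi,\Theta)$ by (9). ∎

### E. Proof of Theorem 3

*Step 1: The lower bound.* Fix $g,h,k$ with $t_k\le n$. Put the uniform prior on a pair $\theta,\theta'$ attaining $I_k(g,h)$. Let $L_t$ be the likelihood ratio of $\theta'$ to $\theta$, computed from the oracle's rewards before round $t$.

Under $\theta$, we have $\mu_t^*(\theta')=L_t/(1+L_t)$ and $\mathbb E_\theta L_t=1$. Also $\mathbb E_\theta\ln L_t\ge-I_k(g,h)$ for $t\le t_k$. Jensen's inequality gives

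$$\mathbb E_\theta\ln W_n\ge\ln k+\frac1k\sum_{l\le k}\mathbb E_\theta\ln\frac{L_{t_l}}{1+L_{t_l}}\ge\ln k-I_k(g,h)-\ln2 .$$

Since $F_n\ge\frac12\mathbb E_\theta\ln W_n$, Theorem 1 proves the first claim.

*Step 2: A bound on $F_n$.* Let the model be convex, and let $(\theta,X_1,\dots,X_n)$ have any finitely supported distribution. We show that

$$F_n\le\mathbb E\Delta_n(4)+CM^2.\tag{19}$$

Fix $g$, and let $\mathbb E_g$ refer to the experiment in which arm $g(X_t)$ is always pulled. Let $\rho_t^h$ be the posterior probability of $\Theta^h$ in this experiment. On the event $\{\theta\in\Theta^g\}$,

$$W_n=\sum_{h\ne g}\ \sum_{k:\,t_k\le n}\rho_{t_k}^h ,$$

where the times $t_k$ depend on $h$.

Fix $h$. For each $l\ge2$ such that $\tau=t_{\lceil e^l\rceil}\le n$, put

$$I=I_{\lceil e^l\rceil}(g,h),\qquad v_l=l+4\sqrt{l\ln l},\qquad d_l=(v_l-I)^+\le\Delta_n(4),\qquad\lambda=\sqrt{2(v_l-d_l)} .$$

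We use the standard linear test between convex sets of Gaussian means; see Goldenshluger, Juditsky and Nemirovski (2015). Under $\Theta^g$ and $\Theta^h$, the possible means of $Y=(Y_s)_{s<\tau}$ form compact convex sets at distance $\sqrt{2I}\ge\lambda$. If $I>0$, there is thus an affine function $\xi$ with unit gradient that is at least $\lambda$ on the first set and at most $0$ on the second.

Let $A_l=\{\xi(Y)\ge\lambda-\sqrt{6\ln l}\}$. If $I=0$, let $A_l$ be the sure event. Conditionally on $(\theta,X)$, Gaussian tail bounds give

$$\mathbb P(A_l^c)\le l^{-3}\quad\text{if }\theta\in\Theta^g,\qquad\mathbb P(A_l)\le\exp\big\{d_l-v_l+\sqrt{12v_l\ln l}\big\}\quad\text{if }\theta\in\Theta^h.$$

Let $l_h$ be the largest $l$ for which $A_l$ fails, with $l_h=1$ if none fails. Then $\mathbb E_g[l_h;\,\theta\in\Theta^g]\le C$. Define

$$U_h=\sum_{l\ge2}\ \sum_{k:\ e^l\le k<e^{l+1},\ t_k\le n}\rho_{t_k}^h\,e^{-d_l}\mathbf 1_{A_l}.$$

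In each term, $d_l$ and $A_l$ are known at time $t_k$. We may therefore replace $\rho_{t_k}^h$ by $\mathbf 1\{\theta\in\Theta^h\}$ under the expectation. Since $\sqrt{12}<4$,

$$\mathbb E_gU_h\le\sum_{l\ge2}\exp\big\{l+1-v_l+\sqrt{12v_l\ln l}\big\}\le C .$$

On $\{\theta\in\Theta^g\}$, we have $W_n\le\sum_{h\ne g}(e^{l_h+1}+e^{\Delta_n(4)}U_h)$. Thus

$$\ln(1+W_n)\le\Delta_n(4)+\sum_{h\ne g}(l_h+2+U_h).$$

Taking expectations on this event and summing over $g$ proves (19).

*Step 3: One policy for all sequences.* Take a finite $\epsilon$-net $\Theta'\subset\Theta$, with $3\epsilon<\eta$. By (A1), there is a measurable map $x\mapsto\bar x$ onto a finite set $\mathcal X'\subset\mathcal X$ that changes every $\theta(x,a)$, $\theta\in\Theta'$, by at most $\epsilon$. For $\theta\in\Theta$ the change is at most $3\epsilon$. The map therefore preserves all oracle decisions, and it changes $\Delta_n(4)$ by at most $CnB\epsilon$.

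Consider the game in which nature chooses $(\theta,x)\in\Theta'\times(\mathcal X')^n$ and the policy pays $\mathbb E_\theta^\pi T_{\inf}(n)-C_1\Delta_n(4)$. A mixed strategy of nature is a prior together with a covariate law depending on $\theta$. Theorem 2 allows such dependence. By (19), the policy can hold the expected payment to $C_2+CC_1M^2$ against each mixed strategy.

The finite-dimensional minimax theorem now gives one policy that pays at most $C_2+CC_1M^2+1$ against every choice of nature. Apply it to the covariates $\bar x_t$. For arbitrary $(\theta,x)$, Pinsker's inequality shows that its risk is within $C\epsilon n^{3/2}$ of its risk at the approximating pair. Taking $\epsilon$ small completes the proof. ∎

### F. Proof of Theorem 4

Assumptions (A1) and (A2) hold on $\mathcal X=\{1/2\le|x|\le1\}$. Let $\mu$ be uniform. Since $S_n(\pi,\mu)\le S_n(\pi,\Theta)\le2S_n(\pi,\mu)$, Theorems 1 and 2 give $1+S_n^*(\Theta)\asymp1+F_n(\mu)$.

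Let $L_t$ be the observer's likelihood ratio of the false configuration to the true one, so that $W_n=\sum_{t\le n}L_t/(1+L_t)$. Under $\theta^{(1)}$, the two means at the oracle's arm differ by at least $1$. Hence $\mathbb EW_n\le\sum_t\mathbb E\sqrt{L_t}\le\sum_te^{-(t-1)/8}\le C$.

Under $\theta^{(0)}$, we can write $L_t=\exp\{\beta(2I_t)-I_t\}$, where $\beta$ is a standard Brownian motion. With $Z=\sum_{t\le n}L_t$,

$$\frac Z{1+\sup_tL_t}\le W_n\le Z.$$

By (F1), it suffices to estimate $\mathbb E\ln(1+Z)$.

We use the following consequence of the Gaussian tail estimate. If $\zeta$ is normal with mean $-(c+o(1))\sqrt{v\ln v}$ and variance $(2\rho+o(1))v$, for fixed $\rho\ge1$, then as $v\to\infty$,

$$\mathbb E\zeta^+=v^{1/2-c^2/(4\rho)+o(1)}.\tag{20}$$

For the lower bound, Jensen's inequality shows that $\ln Z$ is at least $\ln(n/2)$ plus the average of $\ln L_t$ over $n/2<t\le n$. On this range $I_t=I_n+O(1)$. The resulting normal variable satisfies the hypothesis of (20) with $v=\ln n$ and $\rho=1$. Thus

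$$\mathbb E\ln(1+Z)\ge(\ln n)^{1/2-c^2/4+o(1)}.$$

For the upper bound, summability of $1/(t\ln^2(t+1))$ gives

$$\ln(1+Z)\le C+\max_{t\le n}\big(\ln t+2\ln\ln(t+1)-I_t+\beta(2I_t)\big)^+ .$$

The times $t=1,2$ contribute a constant. Fix $\rho>1$, and divide the other times into blocks $v\le\ln t<\rho v$, with $v=1,\rho,\rho^2,\dots$. On one block, the expression in parentheses is at most

$$\max_{s\le(2\rho+o(1))v}\beta(s)-(c+o(1))\sqrt{v\ln v}.$$

By the reflection principle and (20), its positive part has expectation at most $v^{1/2-c^2/(4\rho)+o(1)}$. Sum over the blocks with $v\le\ln n$. If $c<\sqrt2$, letting $\rho\downarrow1$ matches the lower bound. If $c>\sqrt2$, any $\rho\in(1,c^2/2)$ makes the series converge. ∎
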